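# A Golden-Ratio Threshold for Learning Syntactic Categories by Abstraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Bailly, Leblond and Gábor (2023) induce syntactic categories by maximizing *abstraction*, that is, by minimizing the distance from a partition of the vocabulary to an ideal point in an information space. They prove consistency, without a rate. We determine how the required number of sentences grows with the vocabulary size $V$, in the worst case over distributions on sentences of length at most $n$, for fixed $n\ge3$ and a small fixed additive error. For the Euclidean distance, the answer jumps at $\sqrt\varphi\approx1.272$, where $\varphi$ is the golden ratio. Coming within a factor $\sqrt\varphi$ of the optimal distance takes $\Theta(V)$ sentences, and every smaller factor takes $\Theta(V^n/\log V)$. For the $\ell_q$ distance the jump is at $\varphi^{1-1/q}$. Weighted sums are the only monotone norms for which factor one is attainable with linearly many sentences. We also give lower bounds for the plug-in learner and for normalised abstraction. All results concern sample size, with no restriction on computation.

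## 1 Introduction

Syntactic categories should tell us how words are ordered while saying little about which words are used. Bailly et al. (2023) turn this principle into a training objective. A partition of the vocabulary is given two coordinates, its structural and its contextual information. The ideal partition would retain all the structural information and none of the contextual information. Abstraction scores a partition by its distance to this ideal point.

They show that empirical abstraction converges to its true value as the corpus grows. This leaves open how much text is needed. A partition of $V$ words into a few categories is described by about $V$ symbols, but there are $V^n$ sentences of length $n$. A guarantee is useful only if it depends on the first quantity. It should also hold when no partition reaches the ideal point, which is the situation those authors expect in natural language.

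We show exactly how far such a guarantee can go. Fix a maximal length $n\ge3$ and a small additive error, and ask for a partition whose Euclidean distance to the ideal point is at most $\rho$ times the optimum, up to that error. In the worst case, the number of sentences needed is

$$\Theta(V)\ \text{ if }\rho\ge\sqrt\varphi,\qquad \Theta(V^n/\log V)\ \text{ if }1\le\rho<\sqrt\varphi,\qquad \varphi=\tfrac{1+\sqrt5}{2}.$$

The reason is geometric. A linear number of sentences suffices to locate all the partitions that matter. It does not suffice to locate the ideal point, whose position depends on ordering preferences specific to individual sets of words. Even when these preferences are useless for categorization, they move the ideal point, and so change which partition is closest to it. A learner can hedge against every possible position at a cost of exactly $\sqrt\varphi$.

### 1.1 Related work

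The separation of structure from context was proposed by Bailly and Gábor (2020). The consistency theorem of Bailly et al. (2023), which rests on Antos and Kontoyiannis (2001), is the only published statistical guarantee for abstraction that we know of.

Abstraction is related to the deterministic information bottleneck (Strouse and Schwab, 2017). Shamir et al. (2010) showed that the informations of a small bottleneck can be estimated with far less data than the underlying distribution. Our upper bound starts from the same observation. Minimizing the distance to an ideal point is known as compromise programming (Yu, 1973). Büsing et al. (2012) study its computational approximability, and Súkeník and Lampert (2022) give generalization bounds for multi-objective learning. The standard device of minimizing the sum of the two objectives would give a factor $\sqrt2$ here.

Estimating an entropy on $k$ points takes $\Theta(k/\log k)$ observations (Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2016). The same holds for tolerant testing of uniformity (see Canonne et al., 2022). The difficulty of locating the ideal point is an instance of this known phenomenon, and we use the moment-matching method of Wu and Yang. Our explicit priors adapt the quadratically spaced nodes of Špalek (2008). Hardness of estimation does not by itself make it hard to *choose* a partition, as the $\ell_1$ distance shows. Our contribution is to determine when it does.

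The closest analogue we know is in density estimation. There, one can choose between two candidates within a factor 3 with a sample size independent of the domain, and the factor 3 is optimal (Yatracos, 1985; Bousquet et al., 2019).

## 2 Learning in the Information Space

### 2.1 Structural and contextual information

Throughout, $n\ge3$ is fixed, the vocabulary $A$ has $V$ words, and $p$ is a distribution over nonempty sentences of length at most $n$. A mapping $f$ assigns a category to each word, and hence a *pattern* $f(\boldsymbol w)$ to each sentence. The *bag* of a sequence is the set of its reorderings. Logarithms are natural. Asymptotic notation refers to $V\to\infty$, with constants that may depend on all fixed parameters.

| Symbol | Meaning |
|---|---|
| $z$, $id$ | the constant mapping and the identity |
| $p^f$ | the law of $f(\boldsymbol w)$ under $p$ |
| $\bar r$ | the law of a uniform shuffle of a sequence drawn from $r$ |
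| $S(r)$ | $\mathrm{KL}(r\Vert\bar r)=H(\bar r)-H(r)$ |
| $\mathcal M_K$ | the mappings from $A$ to $\{1,\dots,K\}$ |
| $H_2$, $\mathrm{TV}$ | binary entropy and total variation distance |
| $\hat p$ | the empirical distribution of the sample |

Table 1: Notations

The structural and contextual information of Bailly et al. can be written as follows (see Appendix):

$$i_s(p\Vert f)=S(p^f),\qquad i_c(p\Vert f)=H(p^f)-H(p^z).$$

Both are nonnegative, and neither increases when categories are merged. Each is the average of its values conditional on sentence length. Moreover, $S(r)$ is a sum over bags, in which a bag of mass $m$ contributes between $0$ and $m\log n!$.

### 2.2 Sample complexity

A norm on $\mathbb R^2$ is *monotone* if it is nondecreasing in each coordinate on the nonnegative quadrant. It is a *weighted sum* if it is linear on that quadrant.

**Definition 1.** For a monotone norm, the cost of $f$ and the optimal cost are

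$$D(f)=\big\Vert\big(i_s(p\Vert id)-i_s(p\Vert f),\ i_c(p\Vert f)\big)\big\Vert,\qquad D^*=\min_f D(f).$$

The abstraction of $f$ is $e^{-D(f)}$.

**Definition 2.** For $\rho\ge1$ and $\varepsilon>0$, let $N(V,\rho,\varepsilon)$ be the least $N$ for which some learner, possibly randomized, has the following property. For every $p$, given $N$ independent sentences from $p$, it returns with probability at least $2/3$ a mapping $f$ such that

$$D(f)\le\rho D^*+\varepsilon.$$

## 3 Geometry of an Unknown Target

### 3.1 Few categories suffice

Two properties of structural information hold uniformly in the vocabulary size.

**Lemma 1.** If $\mathrm{TV}(p,p')\le\tau\le\frac12$, then for every $f$,

$$|i_s(p\Vert f)-i_s(p'\Vert f)|\le\tau\log n!+H_2(\tau).$$

**Lemma 2.** For all $C,\eta>0$ there is $K=K(n,C,\eta)$ with the following property. If $i_c(p\Vert f)\le C$, then categories of $f$ can be merged to give a mapping $g$ with at most $K$ categories and $i_s(p\Vert g)\ge i_s(p\Vert f)-\eta$.

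A learner may therefore restrict itself to $\mathcal M_K$, whose coordinates can all be estimated from $O(V)$ sentences. The remaining unknown is the amount $s$ by which $i_s(p\Vert id)$ exceeds the best structural information in $\mathcal M_K$.

### 3.2 Hedging

For $1\le q\le\infty$, put

$$\rho_q=\varphi^{1-1/q}.$$

Stretching the horizontal axis by $\rho_q$ gives a choice that is good for all $s$ at once.

**Lemma 3.** Let $u_1,y_1,u_2,y_2\ge0$ satisfy $\Vert(\rho_qu_1,y_1)\Vert_q\le\Vert(\rho_qu_2,y_2)\Vert_q$. Then for every $s\ge0$,

$$\Vert(u_1+s,y_1)\Vert_q\le\rho_q\Vert(u_2+s,y_2)\Vert_q.$$

**Definition 3.** For $g\in\mathcal M_K$, let

$$\hat u(g)=\max_{g'\in\mathcal M_K}i_s(\hat p\Vert g')-i_s(\hat p\Vert g),\qquad \hat y(g)=i_c(\hat p\Vert g).$$

The *hedged learner* returns a minimizer of $\Vert(\rho_q\hat u(g),\hat y(g))\Vert_q$ over $\mathcal M_K$.

In the Euclidean case, it minimizes $\varphi\hat u^2+\hat y^2$.

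**Proposition 1.** Fix $\varepsilon>0$.

1. For the $\ell_q$ norm, the hedged learner with a suitable constant $K$ gives $N(V,\rho_q,\varepsilon)=O(V)$.
2. For a weighted sum, $N(V,1,\varepsilon)=O(V)$.
3. For every monotone norm, $N(V,1,\varepsilon)=O(V^n/\log V)$.

**Lemma 4.** For the $\ell_q$ norm, every $\rho\ge1$ and every $\varepsilon\le0.1$, we have $N(V,\rho,\varepsilon)=\Omega(V)$.

## 4 The Threshold

### 4.1 A decision about two words

Single out two words, *he* and *said*, and let $A_0$ be the rest of the vocabulary. Given $\lambda,t\in(0,1)$ and a distribution $r$ over $A_0^n$, define

$$p(\textit{he said})=\lambda(1-t),\qquad p(\textit{said he})=\lambda t,\qquad p=(1-\lambda)r\ \text{ on }A_0^n.\tag{1}$$

Put $a=\lambda(\log2-H_2(t))$ and $b=\lambda H_2(t)$. Let $\chi(f)$ be $1$ if $f$ separates the two words, and $0$ otherwise. Since $n\ne2$, conditioning on length gives

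$$
\begin{aligned}
i_s(p\Vert f)&=a\chi(f)+(1-\lambda)\,i_s(r\Vert f),\\
i_c(p\Vert f)&=b\chi(f)+(1-\lambda)\,i_c(r\Vert f).
\end{aligned}\tag{2}
$$

We construct two random choices of $r$ that are hard to tell apart. In the first, word order is almost uniform. In the second, it contributes about $s$ to $i_s(p\Vert id)$, but mappings of bounded contextual information capture almost none of this.

**Example 1.** Take the Euclidean norm, $\lambda\approx0.41$ and $t\approx0.13$. The construction then gives $a\approx0.126$, $b\approx0.160$ and $s\approx0.204$. Up to an arbitrarily small error, the best costs are:

| | merge *he* and *said* | separate them |
|---|---|---|
| no hidden structure | $a\approx0.126$ | $b\approx0.160$ |
| hidden structure | $a+s\approx0.329$ | $\sqrt{s^2+b^2}\approx0.259$ |

Each decision loses a factor $\sqrt\varphi$ in one of the two cases. The right treatment of the two words depends on sentences in which neither occurs.

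**Proposition 2.** Fix a monotone norm and $\rho\ge1$. Suppose that some $a,b,s>0$ satisfy

$$\Vert(0,b)\Vert>\rho\Vert(a,0)\Vert,\qquad\Vert(a+s,0)\Vert>\rho\Vert(s,b)\Vert.\tag{3}$$

Then $N(V,\rho,\varepsilon)=\Omega(V^n/\log V)$ for every sufficiently small fixed $\varepsilon>0$.

### 4.2 Matching bounds

For the $\ell_q$ norm, condition (3) can be met whenever $\rho<\rho_q$. This gives our main result.

**Theorem 1.** Fix $n\ge3$, $1\le q\le\infty$ and $\rho\ge1$. For the $\ell_q$ norm and every sufficiently small fixed $\varepsilon>0$,

$$N(V,\rho,\varepsilon)=\begin{cases}\Theta(V)&\text{if }\rho\ge\varphi^{1-1/q},\\[2pt] \Theta(V^n/\log V)&\text{if }\rho<\varphi^{1-1/q}.\end{cases}$$

Consistency holds for every norm, but the sample complexity singles out one family.

**Corollary 1.** Fix $n\ge3$ and a monotone norm. If it is a weighted sum, then $N(V,1,\varepsilon)=O(V)$ for every fixed $\varepsilon>0$. Otherwise, $N(V,1,\varepsilon)=\Theta(V^n/\log V)$ for every sufficiently small fixed $\varepsilon>0$.

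## 5 Plug-in and Normalised Abstraction

### 5.1 The plug-in learner

Bailly et al. maximize the abstraction of $\hat p$ over all mappings. When most bags are seen only once, their order appears deterministic, and the empirical ideal point can lie far to the right of the true one. As a result, this learner guarantees no constant factor, even at sample sizes far beyond what the hedged learner needs.

**Proposition 3.** Fix $n\ge3$, $1<q\le\infty$ and $\rho\ge1$, and use the $\ell_q$ norm. There are $\varepsilon>0$ and a distribution $p$ for each $V$ such that the following holds. If $N/(V\log V)\to\infty$ and $N=o(V^n)$, then with probability $1-o(1)$ every maximizer $f$ of empirical abstraction has $D(f)>\rho D^*+\varepsilon$.

### 5.2 Normalised coordinates

The experiments of Bailly et al. use normalised coordinates. We take this to mean that each coordinate is divided by its value at the identity:

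$$\widetilde D(f)=\left\Vert\left(1-\frac{i_s(p\Vert f)}{i_s(p\Vert id)},\ \frac{i_c(p\Vert f)}{i_c(p\Vert id)}\right)\right\Vert_q.$$

The trivial mappings $z$ and $id$ both have cost $1$. For long sentences, a learner can be forced to do little better, even when neither denominator is small.

**Proposition 4.** Fix $n\ge3$, $1\le q\le\infty$ and $\gamma\in(0,1)$, and let $N=o(V^{\gamma n/2})$. For every learner there is a distribution $p$ over $A^n$ such that:

1. $i_s(p\Vert id)=\log2-o(1)$ and $i_c(p\Vert id)=n\log V-O(1)$;
2. some mapping has normalised cost at most $\gamma+o(1)$;
3. with probability $1-o(1)$, the learner's output has normalised cost at least $1-\frac{\log n}{n}-o(1)$.

Hence, for any constant factor and any polynomial in $V$, there is a sentence length at which that many sentences cannot guarantee that factor for $\widetilde D$.

## 6 Conclusion

For sentences of bounded length, the consistency of abstraction can be strengthened to a guarantee that is linear in the vocabulary size and makes no other assumption on the language. For the Euclidean distance, the best factor in such a guarantee is $\sqrt\varphi$. Any improvement requires, in the worst case, a corpus within a logarithmic factor of the number of possible sentences. The obstacle is the position of the ideal point. It can be hedged against by stretching one axis, or removed by using a weighted sum.

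## 7 Limitations

The hard distributions are artificial, and we make no claim that natural language resembles them. The lower bound of Proposition 2 mixes the lengths $2$ and $n$, so it does not settle the threshold for corpora with a single sentence length. Our constants are large: the number $K$ of categories is exponential in $\mathrm{poly}(n)/\varepsilon$. The learners search over all of $\mathcal M_K$ and are not computationally efficient. We do not claim that the exponent in Proposition 4 is optimal.

## References

R. Alicki and M. Fannes. 2004. Continuity of quantum conditional information. *Journal of Physics A*, 37.

A. Antos and I. Kontoyiannis. 2001. Convergence properties of functional estimates for discrete distributions. *Random Structures & Algorithms*, 19.

R. Bailly and K. Gábor. 2020. Emergence of syntax needs minimal supervision. In *ACL*.

R. Bailly, L. Leblond, and K. Gábor. 2023. Syntax and geometry of information. In *ACL*, pages 10576–10595.

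O. Bousquet, D. Kane, and S. Moran. 2019. The optimal approximation factor in density estimation. In *COLT*. arXiv:1902.05876.

C. Büsing, K.-S. Goetzmann, J. Matuschke, and S. Stiller. 2012. Reference point methods and approximation in multicriteria optimization. arXiv:1207.3165.

C. Canonne, A. Jain, G. Kamath, and J. Li. 2022. The price of tolerance in distribution testing. In *COLT*. arXiv:2106.13414.

J. Jiao, K. Venkat, Y. Han, and T. Weissman. 2015. Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory*, 61.

O. Shamir, S. Sabato, and N. Tishby. 2010. Learning and generalization with the information bottleneck. *Theoretical Computer Science*, 411.

R. Špalek. 2008. A dual polynomial for OR. arXiv:0803.4516.

DJ Strouse and D. Schwab. 2017. The deterministic information bottleneck. *Neural Computation*, 29.

P. Súkeník and C. Lampert. 2022. Generalization in multi-objective machine learning. arXiv:2208.13499.

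G. Valiant and P. Valiant. 2011. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In *STOC*.

Y. Wu and P. Yang. 2016. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62. arXiv:1407.0381.

Y. Yatracos. 1985. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13.

P. L. Yu. 1973. A class of solutions for group decision problems. *Management Science*, 19.

## Appendix – Proofs and complements

**Agreement with the original definitions.** Bailly et al. define $i_s(p\Vert f)=\mathbb E_p\log(p_{|f}/p_{|z})$, where $p_{|f}$ is the projection of $p$ onto the distributions factorised by $f$. Their Lemma 5 gives, in our notation,

$$p_{|f}(\boldsymbol w)=\bar p(\boldsymbol w)\,\frac{p^f(f(\boldsymbol w))}{\overline{p^f}(f(\boldsymbol w))}.$$

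In particular $p_{|z}=\bar p$, so the expectation equals $S(p^f)$. Our formula for $i_c$ is their Definition 5.

### Upper bounds

**Proof of Lemma 1.** We follow the argument of Alicki and Fannes (2004). The functional $S$ is convex, by joint convexity of KL. Since $S(r)=H(\bar r)-H(r)$, the usual bounds on the entropy of a mixture also give

$$S((1-\tau)r_0+\tau r_1)\ge(1-\tau)S(r_0)+\tau S(r_1)-H_2(\tau).$$

As $\mathrm{TV}(p^f,p'^f)\le\tau$, there are distributions with $p^f=(1-\tau)r_0+\tau r_1$ and $p'^f=(1-\tau)r_0+\tau r_1'$. Both values of $S$ therefore lie between $(1-\tau)S(r_0)-H_2(\tau)$ and $(1-\tau)S(r_0)+\tau\log n!$. □

**Proof of Lemma 2.** We have $H(p^f)\le C+\log n$. Choose an integer $J$ with $\log J\ge(C+\log n)(\log n!)/\eta$, and call a pattern *heavy* if its probability is at least $1/J$. By Markov's inequality applied to $-\log p^f$, the other patterns have total mass at most $\eta/\log n!$.

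Keep the at most $nJ$ categories that occur in heavy patterns, and merge all others into one new category. This defines $g$, with $K=nJ+1$. A bag made only of kept categories contributes equally to $S(p^f)$ and $S(p^g)$. The remaining bags of $p^f$ contain no heavy pattern, so together they contribute at most $\eta$. The remaining terms of $S(p^g)$ are nonnegative. □

**Proof of Lemma 3.** The case $q=1$ is immediate. For $q=\infty$, put $c=\max(u_2+s,y_2)$. The hypothesis gives $y_1\le\varphi c$ and

$$u_1+s\le\max(u_2,y_2/\varphi)+s\le(1+1/\varphi)c=\varphi c.$$

Now let $1<q<\infty$, let $q'$ be the conjugate exponent, and write $\rho=\rho_q$, so that $\rho^{q'}=\varphi$. Put $v=u_2+s$.

Suppose first that $\Delta=u_1-u_2\ge0$. Since $\Delta^q\le u_1^q-u_2^q$, the hypothesis gives $\rho^q\Delta^q+y_1^q\le y_2^q$. By Hölder's inequality and $1+1/\varphi=\varphi$,

$$u_1+s=\Delta+v\le(\rho^{-q'}+1)^{1/q'}(\rho^q\Delta^q+v^q)^{1/q}=\rho\,(\rho^q\Delta^q+v^q)^{1/q}.$$

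Hence $(u_1+s)^q+y_1^q\le\rho^q(\rho^q\Delta^q+v^q+y_1^q)\le\rho^q(v^q+y_2^q)$.

If $u_1<u_2$, convexity gives $u_2^q-u_1^q\le v^q-(u_1+s)^q$. The hypothesis then yields $\rho^q(u_1+s)^q+y_1^q\le\rho^qv^q+y_2^q$, which implies the claim. □

**Proof of Proposition 1.** Let $\eta>0$. Below, the constants in $O(\eta)$ depend only on the norm.

An optimal mapping costs at most $D(z)\le\Vert(\log n!,0)\Vert$, so its contextual information is bounded by a constant $C$. Take $K=K(n,C,\eta)$. By Lemma 2, some $g^*\in\mathcal M_K$ has $D(g^*)\le D^*+O(\eta)$.

There are $P=\sum_{j\le n}K^j$ patterns. Hoeffding's inequality, with a union bound over mappings and sets of patterns, gives

$$\Pr\Big[\max_{g\in\mathcal M_K}\mathrm{TV}(\hat p^g,p^g)>\tau\Big]\le K^V2^Pe^{-2N\tau^2}.$$

Both informations are uniformly continuous functions of $p^g$, on a simplex that does not depend on $V$. So $O(V)$ sentences suffice for both to be estimated within $\eta$, for all $g\in\mathcal M_K$, with probability $0.9$. Assume this event.

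(1) Put $s=i_s(p\Vert id)+\eta-\max_{g\in\mathcal M_K}i_s(\hat p\Vert g)$. Then $s\ge0$, and for every $g\in\mathcal M_K$,

$$\Vert(\hat u(g)+s,\hat y(g))\Vert=D(g)+O(\eta).\tag{4}$$

Lemma 3, applied to the output $\hat g$ and to $g^*$, gives $D(\hat g)\le\rho_qD^*+O(\eta)$.

(2) For a weighted sum, a minimizer of $\Vert(\hat u,\hat y)\Vert$ also minimizes the left side of (4). Its cost is therefore at most $D^*+O(\eta)$.

(3) We use the following result (Wu and Yang, 2016, Theorem 1 and equation (4)): for fixed $\eta$, the entropy of any distribution on $k$ points can be estimated within $\eta$, with probability $0.9$, from $O(k/\log k)$ observations. Apply it to $p$ and, after shuffling each sentence, to $\bar p$, with $k\le nV^n$. This gives an estimate $\hat x$ of $i_s(p\Vert id)$ within $2\eta$. Minimize $\Vert(|\hat x-i_s(\hat p\Vert g)|,\hat y(g))\Vert$ over $\mathcal M_K$. With overall probability at least $0.7$, this quantity equals $D(g)+O(\eta)$ for every $g$.

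In each case, take $\eta$ to be a small multiple of $\varepsilon$. □

### Lower bounds

**Proof of Lemma 4.** Form $m=\lfloor V/2\rfloor$ disjoint pairs of words, order each by a fair coin, and let $p$ be uniform on these $m$ sentences. Mapping each word to its position has cost $0$, so a successful output has $D(f)\le0.1$.

Then $H(p^f)\le0.1$, so some pattern has probability at least $e^{-0.1}>0.9$. Its two categories differ, since otherwise $i_s(p\Vert f)\le0.1\log2$ and $D(f)\ge0.9\log2$.

Let $N\le m/2$, and condition on the sample and on $f$. At most one unordered pair of categories is the image of more than 90% of the word pairs, which leaves two candidate patterns. At least $m/2$ word pairs are unseen, and success requires 80% of the unseen pairs to match one candidate. Their orders are still independent fair coins. By Hoeffding's inequality, success has probability at most $2e^{-0.09m}$. □

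The proof of Proposition 2 needs two laws with many equal moments. Let $W^{(0)}=1$, and let $W^{(1)}$ be uniform on $\{0,2\}$.

**Lemma 5.** For every $\delta>0$ there is $T$ such that the following holds for every integer $L\ge1$. There are random variables $U^{(0)},U^{(1)}\in[0,TL^2]$ with the same first $L$ moments, and couplings such that $\mathbb E|U^{(i)}-W^{(i)}|\le\delta$ for $i=0,1$.

*Proof.* Let $T\ge16$ and $x_k=Tk^2$, and put

$$\Pi(x)=\prod_{k=1}^L(1-x/x_k),\qquad Q(x)=x(x-1)(x-2)\Pi(x).$$

Let $\nu$ be the signed measure with mass $1/Q'(x)$ at each of the $L+3$ roots of $Q$. By Lagrange interpolation, $\int x^j\,d\nu=0$ for $0\le j\le L+1$.

The masses at $0$, $1$ and $2$ are $1/2$, $-1/\Pi(1)$ and $1/(2\Pi(2))$, where $1\ge\Pi(1)\ge\Pi(2)\ge1-4/T$. At the other roots,

$$x_k|\Pi'(x_k)|=\prod_{j\ne k}\frac{|j^2-k^2|}{j^2}=\frac{(L-k)!\,(L+k)!}{2\,(L!)^2}\ge\frac12,$$

so $|\nu(\{x_k\})|\le8/x_k^2$. Uniformly in $L$, it follows that

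$$\int(1+x)\,d\big|\nu-(\tfrac12\delta_0-\delta_1+\tfrac12\delta_2)\big|=O(1/T).$$

The negative and positive parts of $\nu$ have the same mass, which is $1+O(1/T)$. Normalise them to obtain the laws of $U^{(0)}$ and $U^{(1)}$ respectively. Their first $L$ moments agree. Under a maximal coupling,

$$\mathbb E|U^{(i)}-W^{(i)}|\le\int x\,d\big|\mathrm{law}(U^{(i)})-\mathrm{law}(W^{(i)})\big|=O(1/T).$$

Take $T$ large. □

**Proof of Proposition 2.**

*Step 1: constants.* Condition (3) is invariant under scaling of $(a,b,s)$. We may therefore assume that

$$a=\lambda(\log2-H_2(t)),\qquad b=\lambda H_2(t),\qquad s=\tfrac12(1-\lambda)\log2.$$

Indeed, $t$ can be chosen to give any positive ratio $b/a$, and then $\lambda$ to give any positive ratio $s/a$.

Choose $C$ with $\Vert(0,(1-\lambda)C)\Vert\ge\Vert(a+s,0)\Vert$. Choose $\eta\in(0,s/3)$ and $\varepsilon>0$ so small that

$$\Vert(0,b)\Vert>\rho\Vert(a+\eta,0)\Vert+\varepsilon,\qquad\Vert(a+s-3\eta,0)\Vert>\rho\Vert(s+\eta,b)\Vert+\varepsilon.\tag{5}$$

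Let $K=K(n,C,\eta)$. Choose $\delta\le1/8$ with $3\delta\log n!+H_2(3\delta)\le\eta/2$, and take $T$ from Lemma 5. None of these constants depends on $V$.

*Step 2: the two priors.* Fix a total order on $A_0$. Split the orderings of each $n$-element subset of $A_0$ into two *cells*, according to the parity of the permutation. There are $M=2\binom{V-2}{n}=\Theta(V^n)$ cells.

For nonnegative weights $x=(x_1,\dots,x_M)$, let $r_x$ choose cell $j$ with probability proportional to $x_j$, and then a uniform sentence in that cell. If all weights vanish, use equal weights. The distribution $r_{\mathbf 1}$ with equal weights is invariant under shuffling, so $i_s(r_{\mathbf 1}\Vert f)=0$ for every $f$.

Put $L=\lceil\log M\rceil$. Under prior $i\in\{0,1\}$, draw $M$ independent copies $(U_j,W_j)$ of $(U^{(i)},W^{(i)})$, and define $p$ by (1) with $r=r_U$.

*Step 3: structural information.* By Chebyshev's inequality, with probability $1-o(1)$ we have $\sum_jW_j=(1+o(1))M$ and $\sum_j|U_j-W_j|\le2\delta M$. In that case, for large $V$, we have $\sum_jU_j\ge M/2$ and

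$$\mathrm{TV}(r_U,r_W)\le\frac{\sum_j|U_j-W_j|}{\sum_jW_j}\le3\delta.$$

By Lemma 1, $|i_s(r_U\Vert f)-i_s(r_W\Vert f)|\le\eta/2$ for every $f$.

Under prior 0, $r_W=r_{\mathbf 1}$. So, with probability $1-o(1)$,

$$i_s(r_U\Vert id)\le\eta.\tag{6}$$

Under prior 1, a subset with exactly one cell of nonzero weight contributes $\log 2$ times its mass to $S(r_W)$. Other subsets contribute nothing. The former have total mass tending to $1/2$ in probability, so $S(r_W)\to\frac12\log2$.

Still under prior 1, fix $g\in\mathcal M_K$ and a set $E$ of patterns of length $n$. Let $\theta_j\in[0,1]$ be the fraction of cell $j$ that $g$ sends into $E$. The average $M^{-1}\sum_jW_j\theta_j$ has mean $r_{\mathbf 1}^g(E)$. By Hoeffding's inequality, the probability that it deviates by more than $\tau$ for some pair $(g,E)$ is at most

$$2\,K^V2^{K^n}e^{-M\tau^2/2}.$$

This tends to $0$ for every fixed $\tau>0$. Since $\sum_jW_j/M\to1$, it follows that $\max_{g\in\mathcal M_K}\mathrm{TV}(r_W^g,r_{\mathbf 1}^g)\to0$ in probability. Lemma 1, applied to these pattern distributions, gives $\max_{g\in\mathcal M_K}i_s(r_W\Vert g)\to0$.

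Passing to $r_U$ and applying Lemma 2, we obtain with probability $1-o(1)$ under prior 1:

$$\big|i_s(r_U\Vert id)-\tfrac12\log2\big|\le\eta,\qquad i_s(r_U\Vert f)\le2\eta\ \text{ whenever }i_c(r_U\Vert f)\le C.\tag{7}$$

*Step 4: a learner yields a test.* We use (2). If (6) holds, then $D^*\le D(z)\le\Vert(a+\eta,0)\Vert$, while $\chi(f)=1$ implies $D(f)\ge\Vert(0,b)\Vert$. By (5), a successful output has $\chi=0$.

If (7) holds, the mapping that isolates *he* and merges all other words shows that $D^*\le\Vert(s+\eta,b)\Vert$. Suppose that $\chi(f)=0$. If $i_c(r_U\Vert f)>C$, then $D(f)\ge\Vert(a+s,0)\Vert$ by the choice of $C$. Otherwise, (7) gives $D(f)\ge\Vert(a+s-3\eta,0)\Vert$. By (5), a successful output has $\chi=1$.

So a learner as in Definition 2 can exist only if the laws of the sample under the two priors are at total variation distance at least $1/3-o(1)$.

*Step 5: no such test exists.* Put $\Lambda=1/(2e^3TL)$ and

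$$N=\lfloor\Lambda M/4\rfloor=\Theta(V^n/\log V).$$

Given $U$, draw independent counts $Z_j\sim\mathrm{Poisson}(\Lambda U_j)$. Under either prior, the $Z_j$ are independent and identically distributed, with

$$\Pr[Z_j=k]=\sum_{l\ge0}\frac{(-1)^l\Lambda^{k+l}\,\mathbb E\,U_j^{k+l}}{k!\,l!}.$$

The terms with $k+l\le L$ agree under the two priors. Using $m!\ge(m/e)^m$, the distance between the two laws of $Z_j$ is at most

$$\sum_{m>L}\frac{(2\Lambda TL^2)^m}{m!}\le\sum_{m>L}e^{-2m}\le M^{-2}.$$

Hence the two laws of the vector $Z$ are within $1/M$.

With probability $1-o(1)$ we have $\Lambda\sum_jU_j\ge2N$, and so $\sum_jZ_j\ge N$ with probability $1-o(1)$. List $Z_j$ copies of each cell $j$ in random order, and replace each entry by a uniform sentence from its cell. Given $U$ and the length of the list, these are independent draws from $r_U$. Mixing in two-word sentences with the known probabilities in (1) produces $N$ draws from $p$.

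Thus one procedure, the same for both priors, simulates the sample from $Z$ up to an error $o(1)$. The two laws of the sample are therefore within $o(1)$, and by Step 4 no learner succeeds with $N$ sentences when $V$ is large. □

**Proof of Theorem 1.** Take $(a,b,s)=(1,\rho_q,\varphi)$. Then $a+s=\varphi^2$ and $\Vert(s,b)\Vert_q=\varphi^{1+1/q}$, so

$$\frac{\Vert(0,b)\Vert_q}{\Vert(a,0)\Vert_q}=\frac{\Vert(a+s,0)\Vert_q}{\Vert(s,b)\Vert_q}=\rho_q.$$

For $\rho<\rho_q$, apply Proposition 2 and Proposition 1(3). For $\rho\ge\rho_q$, apply Lemma 4 and Proposition 1(1). □

**Proof of Corollary 1.** The upper bounds are in Proposition 1. If the norm is not a weighted sum, there are $s,b>0$ with $\Vert(s,b)\Vert<\Vert(s,0)\Vert+\Vert(0,b)\Vert$. Choose $a$ with $\Vert(a,0)\Vert$ slightly below $\Vert(0,b)\Vert$. Then (3) holds with $\rho=1$, and Proposition 2 applies. □

### The two variants

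**Proof of Proposition 3.** Let $\pi$ be uniform on $A_0$, and take $r=\pi^{\otimes n}$ in (1). Choose $t$ so that $b=2\rho a$. Choose $\lambda\le1/20$ and, if $q<\infty$, so small that $(6b)^q<b/(4\rho)$.

Since $i_s(r\Vert id)=0$, we have $D^*\le D(z)=a$. With $\varepsilon=a/2$, it suffices to show that no $f$ with $D(f)<b$ maximizes empirical abstraction.

Let $\hat\lambda,\hat a,\hat b,\hat r$ be the empirical versions of $\lambda,a,b,r$. With probability $1-o(1)$, the following hold:

- We have $\hat\lambda\le0.1$, $\hat a\ge a/2$ and $\hat b\le2b$.
- Under $\hat r$, each word has frequency at most $2/|A_0|$ in each position. This follows from Chernoff's bound, since $N/(V\log V)\to\infty$.
- We have $i_s(\hat r\Vert id)=\log n!-o(1)$. Indeed, the expected fraction of long sentences that repeat a word, or share their bag with another observation, is $O(1/V+N/V^n)$.

Suppose that $D(f)<b$. By (2), $\chi(f)=0$ and $nH(\pi^f)\le2b$. Bounding an entropy by the cross entropy with $(\pi^f)^{\otimes n}$ gives

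$$i_s(\hat r\Vert f)+i_c(\hat r\Vert f)=H\big(\overline{\hat r^f}\big)\le2nH(\pi^f)\le4b.$$

The empirical cost of $f$ is therefore $\Vert(G,Y)\Vert_q$, with $Y\le4b$ and

$$G\ge\hat a+0.9\,(\log6-4b-o(1))\ge\hat a+1.$$

Moving *he* to a new category changes $(G,Y)$ to $(G-\hat a,Y+\hat b)$. For finite $q$,

$$G^q-(G-\hat a)^q\ge\hat a\ge\frac b{4\rho}>(6b)^q\ge(Y+\hat b)^q,$$

so the empirical cost strictly decreases. For $q=\infty$, it decreases from $G$ to $G-\hat a$, because $6b<1$. □

**Proof of Proposition 4.**

*Construction.* Put $k=\lceil V^\gamma\rceil$. Choose $h:A\to\{1,\dots,k\}$ uniformly among the mappings whose class sizes differ by at most one. Define $\xi$ on $\{1,\dots,k\}^n$ by independent fair signs on increasing tuples, extended antisymmetrically. In particular, $\xi$ vanishes on tuples with a repetition. Let

$$p(\boldsymbol w)=V^{-n}\big(1+\xi(h(\boldsymbol w))\big),\qquad\boldsymbol w\in A^n.$$

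By antisymmetry, $p$ is a distribution and $\bar p$ is uniform. Below, $\boldsymbol w$ is uniform on $A^n$ and $\pi$ is uniform on $A$.

*Coordinates.* For a mapping $f$, put $\psi_f=\mathbb E[\xi(h(\boldsymbol w))\mid f(\boldsymbol w)]$. Its law is symmetric about $0$, so

$$i_s(p\Vert f)=\mathbb E\big[(1+\psi_f)\log(1+\psi_f)\big]=\sum_{j\ge1}\frac{\mathbb E\,\psi_f^{2j}}{2j(2j-1)}\le(\log2)\,\mathbb E\,\psi_f^2.$$

Also, $i_c(p\Vert f)=nH(\pi^f)-i_s(p\Vert f)$. For both $f=h$ and $f=id$, we have $\psi_f=\xi(h(\boldsymbol w))$, which is $\pm1$ with probability $1-O(1/k)$ and $0$ otherwise. Together with $i_c(p\Vert h)\le n\log k$, this proves items 1 and 2.

Now let $f$ be the learner's output. Call a category *large* if it has more than $\log V$ words. Let $\theta$ be the fraction of words outside large categories, and let $\mathcal L$ be the event that some word of $\boldsymbol w$ lies in a large category. Put $R=\mathbb E_{\boldsymbol w}[\psi_f^2\mathbf 1_{\mathcal L}]$. Then

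$$i_s(p\Vert f)\le(\theta^n+R)\log2,\qquad i_c(p\Vert f)\ge n\theta\log(V/\log V)-\log2.$$

Hence $\widetilde D(f)\ge\max(1-\theta^n,\theta)-R-o(1)$. The maximum is at least $1-\frac{\log n}n$, because $\theta\le1-\frac{\log n}n$ implies $\theta^n\le\frac1n\le\frac{\log n}n$. It remains to show that $\mathbb ER=o(1)$.

*The sample reveals almost nothing about $h$.* Every bag of $h$-categories has probability at most $\zeta=n!\,(2/k)^n$, and $N^2\zeta=o(1)$. Given $h$, the sample has density $\mathbb E_\xi\prod_j(1+\xi(h(\boldsymbol w^{(j)})))$ with respect to the uniform law. This density equals $1$ whenever the $N$ bags of $h$-categories are distinct. So the joint law of $(h,f)$ is within $o(1)$, in total variation, of one in which $h$ is uniform and independent of $f$.

*Bounding $R$.* Let $\boldsymbol w'$ be uniform among the sentences with the same $f$-pattern as $\boldsymbol w$. Then

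$$R=\mathbb E_{\boldsymbol w,\boldsymbol w'}\big[\xi(h(\boldsymbol w))\,\xi(h(\boldsymbol w'))\,\mathbf 1_{\mathcal L}\big].$$

Given $h$, the sample and $f$, the signs of the unobserved bags remain independent and fair. Therefore

$$\mathbb ER\le N\zeta+\Pr\big[\mathcal L\text{ holds, and }h(\boldsymbol w),h(\boldsymbol w')\text{ have the same bag}\big].$$

Up to $o(1)$, we may compute this probability with $h$ independent of $f$. On $\mathcal L$, take the first position $i$ at which $w_i$ lies in a large category. The word $w_i'$ occurs in $\boldsymbol w$ with probability at most $n/\log V$. If it does not, it shares its $h$-category with a word of $\boldsymbol w$ with probability at most $2n/k$. Thus $\mathbb ER=o(1)$.

By averaging, $\mathbb ER=o(1)$ also holds for some fixed choice of $(h,\xi)$ for each $V$. Markov's inequality then gives item 3. □
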